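# NONNEGATIVE MATRIX FACTORIZATION USING ADMM: A LOCAL SQUARE-ROOT SPEED-UP FOR NEARLY LOW-RANK DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An iteration of the ADMM of Boyd *et al.* for nonnegative matrix factorization (NMF) solves the same kind of subproblems as a sweep of alternating nonnegative least squares (ANLS). Existing theory requires a large penalty and shows no advantage over ANLS. We prove an advantage for small penalties $\rho\le1$. Suppose that the relative spectral noise is at most $c\rho$, and that the method is initialized within relative error $c\rho^2$ of the truncated SVD. Then the factors converge to a KKT point. If ANLS has condition number $\kappa$, ADMM converges linearly with time constant $O(1/\rho+\rho\kappa)$. When the truncated SVD has a nonnegative factorization and the relative noise is at most $c/\sqrt\kappa$, the comparison is tight on every instance with finite $\kappa$. From the worst nearly optimal starts, tuned ADMM halves the error in $\Theta(\sqrt\kappa)$ iterations, while ANLS, HALS and multiplicative updates need $\Omega(\kappa)$ block updates.

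**Index Terms—** Nonnegative Matrix Factorization, ADMM, Acceleration, Lower Bounds, Nonconvex Optimization.

## 1. INTRODUCTION

Given $M\in\mathbb R^{N\times Q}$, NMF seeks a pair $x=(X,Y)\in\mathbb R^{N\times K}\times\mathbb R^{K\times Q}$ that solves

$$\min\ f(x)=\tfrac12\|XY-M\|^2\quad\text{s.t. } X\ge0,\ Y\ge0. \tag{1.1}$$

Here $\|\cdot\|$ is the Frobenius norm, and $f^*$ denotes the optimal value. The classical algorithms update one factor at a time. They include ANLS [3], hierarchical alternating least squares (HALS, see [4]) and multiplicative updates [5].

Hajinezhad *et al.* [1] set out to explain the good performance of an alternative, the ADMM of [2, Section 9.2]. Their theorem states that its limit points are KKT points when the penalty satisfies $\rho>1$. As noted in [7], it does not show that limit points exist. Later analyses also use large penalties, together with coercivity or regularization [7, 8, 9]. But ANLS already has stationary limit points [6], so these results leave open whether the multiplier is of any benefit.

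This work shows that the multiplier accelerates the method. Let $\gamma(x)$ be the largest decrease of $f$ obtainable by a feasible change of $X$ alone or of $Y$ alone. We measure conditioning by the inequality

$$f(x)-f^*\le\kappa\,\gamma(x). \tag{1.2}$$

Where it holds, each half-step of ANLS after the first contracts $f-f^*$ by the factor $1-1/\kappa$.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $M$, with $\sigma_K>0$, and let $M_K$ be its rank-$K$ truncated SVD. Our standing assumption, for a small absolute constant $c$, is

$$0<\rho\le1,\qquad \sigma_{K+1}\le c\rho\,\sigma_K,\qquad \delta:=\|X^0Y^0-M_K\|\le c\rho^2\sigma_K. \tag{1.3}$$

With the multiplier initialized at $M-M_K$, we prove the following.

- Under (1.3) alone, the whole sequence of factors converges to a KKT point. If (1.2) holds on a suitable sublevel set, the rate is linear with time constant $O(1/\rho+\rho\kappa)$ (Theorem 3.1).
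- If $M_K$ has a nonnegative factorization and the local value of $\kappa$ is finite, this bound is tight for $\rho\ge\kappa^{-1/2}$. The classical methods need $\Omega(\kappa)$ block updates (Theorem 3.2). So ADMM is quadratically faster whenever (1.3) allows $\rho\asymp\kappa^{-1/2}$.
- On a well-conditioned family of matrices of order $n+K$, the two counts are $\Theta(\sqrt n)$ and $\Omega(n)$ (Section 4).

To our knowledge, this is the first proof that ADMM for NMF is faster than ANLS. Extrapolation is known to speed up NMF in experiments [10, 11]. Square-root rates have been proved for convex ADMM with a smooth, strongly convex term [12]. The closest nonconvex result is that of Oseledets, Rakhuba and Uschmajew [13], who linearize overrelaxed alternating minimization for *unconstrained* factorization. Linearization is not available here in general: at an exact factorization all multipliers of the sign constraints vanish, so every zero entry is degenerate. We assume neither strict complementarity nor uniqueness.

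Several tools are borrowed. Successive differences in convex ADMM are monotone [14], and such terms were added to an augmented Lagrangian in [15]. We use a proximal point as a certificate, as in [16], and the finite-length argument of [17]. The main additional ingredient is an estimate of *second* differences. It absorbs the error caused by the bilinear constraint and permits noise of order $\rho$ in (1.3), where a direct bound would require order $\rho^2$.

The results are local and assume exact subproblem solutions and fully observed data.

## 2. THE ALGORITHM

Introducing the constraint $Z=XY$ gives the augmented Lagrangian

$$L_\rho=\tfrac12\|Z-M\|^2+\langle\Lambda,Z-XY\rangle+\tfrac\rho2\|Z-XY\|^2 .$$

Algorithm 1 of [1] minimizes $L_\rho$ over $Y\ge0$, then jointly over $X\ge0$ and $Z$, and then updates $\Lambda$. Eliminating $Z$ from the joint step gives the form below. We specify the initialization and leave the iteration unchanged.

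> **Algorithm 1. ADMM for Problem (1.1)**
>
> **Initialize:** $X^0,Y^0\ge0$, $\ Z^0=M_K$, $\ \Lambda^0=M-M_K$.
>
> **Repeat** for $r=1,2,\dots$:
> $$\begin{aligned}Y^r&=\arg\min_{Y\ge0}\|Z^{r-1}+\Lambda^{r-1}/\rho-X^{r-1}Y\|^2,\\ X^r&=\arg\min_{X\ge0}\|M+\Lambda^{r-1}/\rho-XY^r\|^2,\\ Z^r&=(M-\Lambda^{r-1}+\rho X^rY^r)/(1+\rho),\\ \Lambda^r&=\Lambda^{r-1}+\rho(Z^r-X^rY^r).\end{aligned} \tag{2.4}$$

After one truncated SVD, each iteration costs two nonnegative least squares solves, as in ANLS.

A *block update* is a feasible change of one factor. Its *length* is the norm of the resulting change in $XY$. We call it a *descent update* if it lowers $f$ by at least half its squared length.

Minimizing a convex quadratic over a convex set lowers it by at least its quadratic part evaluated at the step. Hence the steps of ANLS and HALS are descent updates. So are steps that minimize a quadratic majorant in one factor, such as multiplicative updates and block projected gradient steps with the inverse Lipschitz stepsize. Extrapolated methods are outside this class.

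## 3. CONVERGENCE ANALYSIS

The analysis has four steps:

1. Bound the growth of the error in one iteration.
2. Construct a potential that falls by order $\rho$ times the squared step.
3. Find, near each iterate, a point where a block update gains only order $\rho^2$ times the squared step.
4. Bound the progress along any short path of block updates.

Steps 2 and 3 give the speed-up, and Step 4 gives the lower bounds.

We scale the problem so that $\sigma_K=1$. Let $\varepsilon$ be a small absolute constant, which we decrease finitely many times, and assume (1.3) with $c\le\varepsilon^2$. The constants $C$ and those hidden in $\lesssim$ are absolute and independent of $\varepsilon$.

### 3.1. Preliminaries

Put $E=M-M_K$ and $f_K=\frac12\|E\|^2$. For $W=XY$ we have $f-f_K=\frac12\|W-M_K\|^2-\langle E,W\rangle$. Since $\sigma_{K+1}\le\sigma_K/2$, the matrix $M_K$ is a best rank-$K$ approximation of both $M_K+2E$ and $M_K-2E$. This gives $|\langle E,W\rangle|\le\frac14\|W-M_K\|^2$. Thus, even without sign constraints,

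$$\tfrac14\|W-M_K\|^2\le f(x)-f_K\le\|W-M_K\|^2. \tag{3.5}$$

Suppose that $\eta:=\|W-M_K\|\le\frac12$. Then $W$ has rank $K$, its pseudoinverse satisfies $\|W^+\|_2\le2$, and $YW^+X=I$. For $S\in\mathbb R^{N\times K}$ and $T\in\mathbb R^{K\times Q}$ it follows that

$$ST=(SY)W^+(XT). \tag{3.6}$$

Let $\Pi$ and $\Pi'$ project onto the orthogonal complements of the column and row spaces of $M_K$, so that $E=\Pi E\Pi'$. The identity $\Pi XT=\Pi(W-M_K)W^+XT$ and its analogue for rows give, in the nuclear norm,

$$\|\Pi XT\|_*\le2\eta\|XT\|,\qquad\|SY\Pi'\|_*\le2\eta\|SY\|. \tag{3.7}$$

Define the norm $\|(S,T)\|_x^2=\|SY\|^2+\|XT\|^2$. For $p=(X+S,Y+T)$ we write

$$a=XT,\qquad b=SY,\qquad d=\|p-x\|_x,\qquad J=a+b+ST,$$

so $J$ is the change in the product. If $d\le\frac14$, then for all $S',T'$,

$$\|(X+S)T'\|\ge\tfrac12\|XT'\|,\qquad\|S'(Y+T)\|\ge\tfrac12\|S'Y\|, \tag{3.8}$$

$$f(x)-f(p)=\langle M-W,J\rangle-\tfrac12\|J\|^2, \tag{3.9}$$

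$$|\langle E,ST\rangle|\lesssim\varepsilon\,(\|J\|^2+\eta^2d^2). \tag{3.10}$$

Here (3.8) follows from (3.6), and (3.9) is an identity. For (3.10), note that $\Pi J=\Pi a+\Pi b\,(I+W^+a)$ and $\|W^+a\|_2\le\frac12$. So (3.7) gives $\|\Pi b\|\lesssim\|J\|+\eta d$, and the same bound holds for $\|a\Pi'\|$. Now use $\langle E,ST\rangle=\langle E,\Pi b\,W^+a\Pi'\rangle$.

We turn to the iterates, which satisfy $\Lambda^r=M-Z^r$. Let $F=E/\rho$, so that $\|F\|_2\le\varepsilon$. Write $\Delta X^r=X^r-X^{r-1}$, and similarly for other sequences. Define

$$\begin{aligned}&U^r=\Lambda^r/\rho-F,&&D^r=Z^r-X^rY^r,\\&A^r=X^{r-1}\Delta Y^r,&&B^r=\Delta X^rY^r,\\&G^r=B^r+\rho D^r,&&P^r=D^r+G^r,\qquad V^r=U^r+G^r.\end{aligned}$$

Then $U^0=0$ and $M_K-X^rY^r=\rho U^r+D^r$. For $r\ge1$ we have $\Delta U^r=D^r$ and $\Delta Z^r=-\rho D^r$. Consequently

$$A^r+B^r=D^{r-1}-(1+\rho)D^r,\qquad A^r=D^{r-1}-P^r,\qquad V^r=U^{r-1}+P^r. \tag{3.11}$$

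The optimality conditions of the two subproblems read

$$\langle F+V^r,\ X^{r-1}(Y-Y^r)\rangle\le0\quad\text{for all }Y\ge0, \tag{3.12}$$

$$\langle F+U^r,\ (X-X^r)Y^r\rangle\le0\quad\text{for all }X\ge0. \tag{3.13}$$

### 3.2. The four steps

Let $m_r=\|U^r\|+\|D^r\|$. Then $m_0=\delta$ and $\|X^rY^r-M_K\|\le m_r$.

**Lemma 3.1** *If $m_{r-1}\le\varepsilon$, then $\|A^r\|+\|B^r\|+m_r\lesssim m_{r-1}$.*

**Proof.** Taking $Y=Y^{r-1}$ in (3.12) gives

$$\|A^r\|^2\le\langle F+U^{r-1}+D^{r-1},A^r\rangle .$$

By (3.7), $|\langle F,A^r\rangle|\lesssim m_{r-1}\|A^r\|$. Hence $\|A^r\|\lesssim m_{r-1}$, and $X^{r-1}Y^r$ lies within $Cm_{r-1}$ of $M_K$.

Applying (3.7) at this product gives $|\langle F,B^r\rangle|\lesssim m_{r-1}\|B^r\|$. Take $X=X^{r-1}$ in (3.13) and substitute $U^r=U^{r-1}+(D^{r-1}-A^r-B^r)/(1+\rho)$. This yields $\|B^r\|\lesssim m_{r-1}$. The bound on $m_r$ follows from (3.11). **Q.E.D.**

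Let $L_r$ be the augmented Lagrangian after iteration $r$. Since $M-X^rY^r=\Lambda^r+D^r$, we have $L_r=f(x^r)-\frac{1-\rho}2\|D^r\|^2$. For $r\ge1$ define

$$H_r=\|D^r\|^2+\|G^r\|^2,\qquad q_r=\|\Delta D^r\|^2+\rho(\|A^r\|^2+H_r),$$

$$\Phi_r=L_r+3(H_r+H_{r+1})+\tfrac1{12}(q_r-q_{r+1}).$$

The second difference $\Delta D^r$ of the scaled multiplier enters $q_r$ without a factor $\rho$. This term will absorb the noise.

**Lemma 3.2** *For $r\ge1$ we have $m_r\le\varepsilon\rho$ and*

$$f(x^r)+2(H_r+H_{r+1})\le\Phi_r\le f_K+C\delta^2. \tag{3.14}$$

*For $r\ge2$ we have*

$$\Phi_{r-1}-\Phi_r\ge q_r/4. \tag{3.15}$$

**Proof.** By (3.11), $q_{r+1}\le6(H_r+H_{r+1})$. This gives the left inequality in (3.14).

Fix $r\ge2$ and assume for now that $m_i\le\varepsilon\rho$ for all $i\le r$. By Lemma 3.1, the matrices $A^i,B^i,D^i,U^i,V^i$ have norm $\lesssim\varepsilon\rho$ for $i\le r+1$. We first prove (3.15) under this assumption.

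*Bilinear errors.* Let $r-1\le i\le j\le r+1$, and let $V$ be any matrix with $\|V\|\lesssim\varepsilon\rho$. We claim that

$$|\langle F,\Delta X^i\Delta Y^j\rangle|+|\langle V,\Delta X^i\Delta Y^j\rangle|\lesssim\varepsilon(q_i+q_j). \tag{3.16}$$

The matrix $W=X^{j-1}Y^i$ lies within $C\varepsilon\rho$ of $M_K$. This is immediate for $j\le i+1$. For $j=i+2$, use

$$X^{i+1}Y^i=X^iY^i+B^{i+1}-\Delta X^{i+1}\Delta Y^{i+1}$$

and bound the last term by (3.6). In every case, (3.6) now gives $\Delta X^i\Delta Y^j=B^iW^+A^j$.

The second term of (3.16) is therefore $\lesssim\varepsilon\rho\|B^i\|\|A^j\|\lesssim\varepsilon\sqrt{q_iq_j}$. The first is at most $2\varepsilon\|\Pi B^i\|\|A^j\Pi'\|$. By (3.7) and (3.11),

$$\|\Pi B^i\|\le\|A^i+B^i\|+\|\Pi A^i\|\lesssim\|\Delta D^i\|+\rho\|D^i\|+\rho\|A^i\|\lesssim\sqrt{q_i}.$$

Likewise $\|A^j\Pi'\|\le\|A^j+B^j\|+\|B^j\Pi'\|\lesssim\sqrt{q_j}$. This proves (3.16).

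Below, $\omega$ stands for $C\varepsilon(q_{r-1}+q_r+q_{r+1})$, with $C$ changing from line to line.

*First differences.* Let $i\in\{r,r+1\}$. Adding (3.12) at indices $i$ and $i-1$, each tested at the other iterate, gives

$$\langle\Delta V^i,A^i\rangle\ge-\langle F+V^{i-1},\Delta X^{i-1}\Delta Y^i\rangle\ge-\omega .$$

Here $\Delta V^i=P^i-G^{i-1}$ and $A^i=D^{i-1}-P^i$. The identity

$$2\langle P-G,D-P\rangle=\|D\|^2+\|G\|^2-\|P\|^2-\|P-D-G\|^2 \tag{3.17}$$

then yields

$$\|\Delta P^i\|^2\le H_{i-1}-\|P^i\|^2+\omega. \tag{3.18}$$

In the same way, (3.13) gives $\langle D^i,B^i\rangle\ge-\langle F+U^{i-1},\Delta X^i\Delta Y^i\rangle\ge-\omega$. Therefore

$$\|P^i\|^2\ge H_i+2\rho\|D^i\|^2-\omega. \tag{3.19}$$

*Second differences.* Now add (3.12) at indices $r+1$ and $r-1$. With $T=\Delta Y^r+\Delta Y^{r+1}$, the result is

$$\langle V^{r+1}-V^{r-1},X^rT\rangle\ge-\langle F+V^{r-1},(\Delta X^{r-1}+\Delta X^r)T\rangle .$$

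Since $X^rT=A^r+A^{r+1}+\Delta X^r\Delta Y^r$, estimate (3.16) gives

$$\langle\Delta V^r+\Delta V^{r+1},A^r+A^{r+1}\rangle\ge-\omega .$$

Applying (3.17) to these sums, we obtain

$$\|P^r+P^{r+1}\|^2\le\|D^{r-1}+D^r\|^2+\|G^{r-1}+G^r\|^2+\omega .$$

The parallelogram law, followed by (3.18) and (3.19), now gives

$$\begin{aligned}\|\Delta D^r\|^2&\le2(H_{r-1}-\|P^r\|^2)+2(H_r-\|P^{r+1}\|^2)+\|\Delta P^{r+1}\|^2+\omega\\&\le2(H_{r-1}-H_r)+3(H_r-H_{r+1})+\omega .\end{aligned}$$

Inequalities (3.18) and (3.19) also give $2\rho\|D^r\|^2\le H_{r-1}-H_r+\omega$. Together,

$$\|\Delta D^r\|^2+2\rho\|D^r\|^2\le3(H_{r-1}-H_{r+1})+\omega. \tag{3.20}$$

*The Lagrangian.* The $Y$-step lowers $L_\rho$ by at least $\frac\rho2\|A^r\|^2$. The $(X,Z)$-step lowers it by at least $\frac\rho2\|\Delta Z^r-B^r\|^2=\frac\rho2\|G^r\|^2$. (We retain the cross term in this square, which is omitted in [1, (3.13)].) The dual step raises it by $\rho\|D^r\|^2$. Adding (3.20) gives

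$$\tfrac12q_r\le L_{r-1}-L_r+3(H_{r-1}-H_{r+1})+\omega .$$

For small $\varepsilon$ we have $\omega\le\frac1{12}(q_{r-1}+q_r+q_{r+1})$, and (3.15) follows.

*Induction.* Lemma 3.1 and (3.5) give $m_1,m_2\lesssim\delta$ and $\Phi_1\le f_K+C\delta^2$. So our assumption holds for $r=2$.

If it holds for $r$, then $\Phi_i\le\Phi_1$ for $1\le i\le r$. By (3.5) and the left side of (3.14), we get $\|D^{r+1}\|\lesssim\delta$ and $\|X^iY^i-M_K\|\lesssim\delta$ for $i\le r$. The recursion

$$(1+\rho)U^i=U^{i-1}+(M_K-X^iY^i),\qquad U^0=0,$$

gives $\|U^r\|\lesssim\delta/\rho$. Hence $m_{r+1}\le\|U^r\|+2\|D^{r+1}\|\le C\varepsilon^2\rho\le\varepsilon\rho$, which closes the induction. **Q.E.D.**

The third step compares this progress with that of a block update.

**Lemma 3.3** *For $r\ge1$, let $p^r$ minimize $f(p)+\frac{\rho^2}2\|p-x^r\|_{x^r}^2$ over feasible $p$. Then*

$$\rho^2\|p^r-x^r\|_{x^r}^2\lesssim H_r,\qquad0\le f(x^r)-f(p^r)\lesssim H_r,\qquad\gamma(p^r)\lesssim\rho^2H_r .$$

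**Proof.** A minimizer exists by coercivity. Use the notation of Section 3.1 with $x=x^r$ and $p=p^r$. Minimality gives

$$\tfrac12\rho^2d^2\le f(x)-f(p). \tag{3.21}$$

By (3.5) and (3.14), we have $\eta\lesssim\delta$ and $d\lesssim\delta/\rho$. Thus (3.8)–(3.10) apply.

In (3.9), write $M-W=\rho(F+U^r)+D^r$ and consider the three parts of $J$. First, (3.13) gives $\langle F+U^r,b\rangle\le0$. Next, (3.12) and $\Delta X^rT=B^rW^+a$ give

$$\langle F+U^r,a\rangle\le\langle F+V^r,\Delta X^rT\rangle-\langle G^r,a\rangle\lesssim d\sqrt{H_r}.$$

Finally, (3.6), (3.10) and $\|U^r\|\le\varepsilon\rho$ give $\rho\langle F+U^r,ST\rangle\lesssim\varepsilon(\|J\|^2+\rho^2d^2)$. Therefore

$$\begin{aligned}f(x)-f(p)&\le C\rho d\sqrt{H_r}+C\varepsilon(\|J\|^2+\rho^2d^2)+\sqrt{H_r}\,\|J\|-\tfrac12\|J\|^2\\&\le CH_r+\tfrac14\rho^2d^2 .\end{aligned}$$

Together with (3.21), this proves the first two claims.

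Consider a feasible change $T'$ of the second factor of $p$. Optimality of $p$ gives $-\langle\nabla_Yf(p),T'\rangle\le\rho^2\langle a,XT'\rangle$. By (3.8), the change lowers $f$ by at most

$$\rho^2\|a\|\|XT'\|-\tfrac18\|XT'\|^2\le2\rho^4d^2\lesssim\rho^2H_r .$$

The first factor is treated symmetrically. **Q.E.D.**

**Lemma 3.4** *Let $x$ be feasible with $\eta=\|XY-M_K\|\le\frac12$. Every feasible $p$ with $d=\|p-x\|_x\le\frac14$ satisfies*

$$f(x)-f(p)\lesssim\gamma(x)+d\sqrt{\gamma(x)}+\eta d^2. \tag{3.22}$$

*If $p$ is reached from $x$ by block updates of total length $\ell\le\frac18$, then $d\le2\ell$.*

**Proof.** For $s\in(0,1]$, the update $Y+sT$ is feasible. Hence $s\langle M-W,a\rangle-\frac{s^2}2\|a\|^2\le\gamma(x)$. Optimizing over $s$ gives

$$\langle M-W,a\rangle\le2\gamma(x)+\|a\|\sqrt{2\gamma(x)},$$

and the same holds for $b$. By (3.6) and (3.10), $\langle M-W,ST\rangle\lesssim\varepsilon\|J\|^2+\eta d^2$. Substituting into (3.9) proves (3.22).

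While the path stays within distance $\frac14$ of $x$, (3.8) bounds the $\|\cdot\|_x$-norm of the next update by twice its length. The last claim follows by induction. **Q.E.D.**

### 3.3. Main results

The statements below do not assume the normalization $\sigma_K=1$.

**Theorem 3.1** *There are absolute constants $c,C>0$ such that the following hold under (1.3).*

1. *The sequence $x^r=(X^r,Y^r)$ of Algorithm 1 converges to a KKT point $x^\infty$ of (1.1).*

2. *Put $\tau=1/\rho+\rho\kappa$. If (1.2) holds at all feasible points with $f\le f_K+C\delta^2$, then*
$$f(x^r)-f^*\le C\delta^2e^{-cr/\tau}\qquad(r\ge0).$$
*If instead $f-f(x^\infty)\le\kappa\gamma$ holds at the feasible points near $x^\infty$, then $\|x^r-x^\infty\|=O(e^{-cr/\tau})$.*

3. *If $t\delta\le c\sigma_K$, and in particular if $t\le\rho^{-2}$, any $t$ descent updates starting from $x^0$ lower $f$ by at most $Ct\gamma(x^0)$.*

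**Proof.** Put $s_r^2=q_r+q_{r+1}$. For $r\ge2$, Lemmas 3.2 and 3.3 give

$$s_r^2\le4(\Phi_{r-1}-\Phi_{r+1}),\qquad0\le\Phi_r-f(p^r)\lesssim s_r^2/\rho,\qquad\gamma(p^r)\lesssim\rho s_r^2. \tag{3.23}$$

*Part 1.* Constants in $O(\cdot)$ may depend on the run. Let $v=\lim\Phi_r$ and $e_r=\Phi_r-v$. Then $s_r\to0$ and $f(p^r)\to v$.

Rescale both $x^r$ and $p^r$ by the map $(X,Y)\mapsto(X\Theta,\Theta^{-1}Y)$, where $\Theta$ is positive diagonal and normalizes the columns of $X^r$. Call the results $\hat x^r=(\hat X,\hat Y)$ and $\hat p^r$. The problem in Lemma 3.3 is invariant under this map.

Nonnegativity gives $\|\hat Y\|\le\|\hat X\hat Y\|$, so $\hat x^r$ is bounded. So is $\hat p^r=\hat x^r+(bW^+\hat X,\hat YW^+a)$. Let $g$ be $f$ plus the indicator of the feasible set. Optimality gives $-\rho^2(b\hat Y^\top,\hat X^\top a)\in\partial g(\hat p^r)$, and this subgradient is $O(s_r)$.

The function $g$ is semialgebraic and continuous on its closed domain. By the Łojasiewicz inequality [18] and compactness, each compact feasible set admits $\theta\in[\frac12,1)$ and $C'$ such that

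$$|g(z)-v|^\theta\le C'\operatorname{dist}(0,\partial g(z))$$

at all its points with $g(z)$ close to $v$. With (3.23), this gives $e_{r+1}^\theta\le e_r^\theta=O(s_r)$ for large $r$. By concavity of $u\mapsto u^{1-\theta}$,

$$s_{r+2}^2\le4(e_{r+1}-e_{r+3})\le O(s_r)\,\big(e_{r+1}^{1-\theta}-e_{r+3}^{1-\theta}\big).$$

Hence $s_{r+2}\le\frac12s_r+O(e_{r+1}^{1-\theta}-e_{r+3}^{1-\theta})$. Summing gives $\sum s_r<\infty$, and so $\sum(\|A^r\|+\|B^r\|)<\infty$.

The original, unscaled factors satisfy

$$\Delta X^r=B^r(X^{r-1}Y^r)^+X^{r-1},\qquad\Delta Y^r=Y^{r-1}(X^{r-1}Y^{r-1})^+A^r .$$

Thus $\|\Delta X^r\|\le2\|B^r\|\|X^{r-1}\|$ and $\|\Delta Y^r\|\le2\|A^r\|\|Y^{r-1}\|$. The factors are therefore bounded and have summable increments.

Since $D^r,G^r\to0$, both $\rho(F+U^r)$ and $\rho(F+V^r)$ tend to $M-X^\infty Y^\infty$. The limits of (3.12) and (3.13) are the KKT conditions.

*Part 2.* By (3.14), $p^r$ lies in the stated sublevel set. So (1.2) and (3.23) give

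$$\Phi_{r+1}-f^*\le\Phi_r-f(p^r)+\kappa\gamma(p^r)\lesssim\tau s_r^2\lesssim\tau(\Phi_{r-1}-\Phi_{r+1}).$$

Every two iterations thus divide $\Phi_r-f^*$ by at least $1+1/(C\tau)$. Since $\tau\ge1$ and $f^*\ge f_K$, (3.14) gives the first bound.

For the second, Lemma 3.3 shows that $p^r\to x^\infty$. The same argument then applies for large $r$, with $f(x^\infty)=v$ in place of $f^*$. It makes $s_r$ decay geometrically, and the increments of the factors are $O(s_r)$.

*Part 3.* Let $\beta$ be the total decrease after $t\ge1$ updates. By (3.5), $\beta\le\delta^2$. By Cauchy–Schwarz, the total length satisfies $\ell^2\le2t\beta\le2c\delta$. Lemma 3.4 gives

$$\beta\lesssim\gamma(x^0)+\sqrt{t\beta\gamma(x^0)}+t\delta\beta .$$

For small $c$ the last term is absorbed, leaving $\beta\lesssim t\gamma(x^0)$. **Q.E.D.**

The bounds match when $M_K$ has a nonnegative factorization with inner dimension $K$, so that $f^*=f_K$. Define the local condition number

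$$\kappa_*=\lim_{u\downarrow0}\ \sup\Big\{\frac{f(x)-f^*}{\gamma(x)}:\ x\text{ feasible},\ 0<f(x)-f^*\le u\Big\}\ \ge1 .$$

**Theorem 3.2** *Suppose that $M_K$ has such a factorization and that $\kappa_*<\infty$. Let $0<\rho\le1$ satisfy $\sigma_{K+1}\le c\rho\sigma_K$.*

1. *From every start with sufficiently small gap $f(x^0)-f^*$, Algorithm 1 satisfies*
$$f(x^r)-f^*\le C\,\big(f(x^0)-f^*\big)\exp\Big(-\frac{cr}{1/\rho+\rho\kappa_*}\Big).$$

2. *There are starts with arbitrarily small positive gap from which halving the gap takes at least $c\kappa_*$ descent updates, however they are chosen. From the same starts it takes at least $c\max\{\sqrt{\kappa_*},\rho\kappa_*\}$ iterations of Algorithm 1.*

*In particular, if $\sigma_{K+1}\le c\sigma_K/\sqrt{\kappa_*}$, the penalty $\rho=\kappa_*^{-1/2}$ has worst-case local halving time $\Theta(\sqrt{\kappa_*})$. No penalty allowed by (1.3) achieves a smaller order.*

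**Proof.** Let $h=f(x^0)-f^*$. By (3.5), $h\asymp\delta^2$. Part 1 is then Theorem 3.1 with $\kappa=2\kappa_*$.

For Part 2, choose starts with $h\to0$ and $\gamma(x^0)\le2h/\kappa_*$. Eventually Theorem 3.1(3) covers all $t\le\kappa_*$, and it gives the bound for descent updates.

The first $t$ iterations of Algorithm 1 form a path of length $\ell=\sum_{r\le t}(\|A^r\|+\|B^r\|)$. By Lemma 3.2, each term is $\lesssim\delta$, and the sum of their squares is $\lesssim\delta^2/\rho$. Hence $\ell^2\lesssim h\mu$, where $\mu=\min\{t^2,t/\rho\}\ge1$.

Suppose that the gap has been halved and that $\mu\le\kappa_*$. For small $h$, Lemma 3.4 gives

$$1\lesssim1/\kappa_*+\sqrt{\mu/\kappa_*}+\delta\kappa_* .$$

The last term tends to zero, so $\mu\gtrsim\kappa_*$. This is the claimed bound on $t$. **Q.E.D.**

In this setting $\kappa_*$ need not be known, provided that $\sigma_{K+1}\le c\sigma_K/(2\sqrt{\kappa_*})$ and the initial gap is small enough. Begin with $\rho=1$ and run stages of $\lceil C/\rho\rceil$ iterations, restarting each from the best point found. Halve $\rho$ whenever a stage fails to halve the computable gap $f-f_K$. For large enough $C$, no stage fails once $\rho\le\kappa_*^{-1/2}$. So $j\ge1$ halvings cost $O(j\sqrt{\kappa_*})$ iterations.

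## 4. RESULTS FOR SYNTHETIC DATA MODELS

We now evaluate the bounds analytically for data with one pure row and one pure column per component. Fix $K\ge2$ and $\alpha\in(0,1)$, and let

$$X^*=\begin{bmatrix}I_K\\X_1\end{bmatrix},\qquad Y^*=\begin{bmatrix}I_K&Y_1\end{bmatrix}.$$

Here $X_1$ and $Y_1^\top$ are $n\times K$ matrices with entries at least $\alpha$ and singular values in $[\alpha\sqrt n,\sqrt n/\alpha]$. In this section $n$ is large, and constants may depend on $K$ and $\alpha$.

### 4.1. A quadratic separation

**Proposition 4.1** *If $M_K=X^*Y^*$ and $\sigma_{K+1}\le\sqrt n/\alpha$, then $\kappa_*\asymp n$. Hence, in the sense of Theorem 3.2, Algorithm 1 with a suitable $\rho\asymp n^{-1/2}$ halves the gap in $\Theta(\sqrt n)$ iterations, while $\Omega(n)$ descent updates are needed.*

**Proof.** We have $\sigma_K\asymp n$, so such a penalty is allowed. The leading $K\times K$ block of $M_K$ is $I$, and a nonnegative matrix with a nonnegative inverse is a scaled permutation. The minimizers are therefore the pairs $(X^*\Theta,\Theta^{-1}Y^*)$, with $\Theta$ a positively scaled permutation.

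*Upper bound.* Take feasible points $x$ with $f(x)\to f^*$. They are bounded after normalizing the columns of $X$. Passing to a subsequence and applying scaled permutations, we may write $x=x^*+(S,T)$, where $x^*=(X^*,Y^*)$ and $(S,T)\to0$. Let $S_1,T_1$ be the leading blocks of $S,T$. We choose the scaling so that $S_1$ has zero diagonal.

Put $J_0=X^*T+SY^*$, whose leading block is $S_1+T_1$. We have $J_0=(I-\Pi)J_0+\Pi J_0(I-\Pi')$. The first $K$ rows of $I-\Pi$ and the first $K$ columns of $I-\Pi'$ have norm $\lesssim n^{-1/2}$. Since the off-diagonal entries of $S_1$ and $T_1$ are nonnegative,

$$\max\{\|S_1\|,\|T_1\|\}\le\|S_1+T_1\|\lesssim\|J_0\|/\sqrt n .$$

The first $K$ columns of $J_0$ equal $X^*T_1+S$, so $\|S\|\lesssim\|J_0\|$. Likewise $\|T\|\lesssim\|J_0\|$. Thus $XY-M_K=J_0+o(\|J_0\|)$, and (3.5) gives $\|x^*-x\|_x^2\lesssim n(f(x)-f^*)$. Inequality (3.22) with $p=x^*$ and $\eta\to0$ now yields $f(x)-f^*\lesssim n\gamma(x)$.

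*Lower bound.* Let $E_{12}$ denote a matrix unit of the appropriate size. For small $t>0$, the pair

$$X=X^*(I+tE_{12}),\qquad Y=(I-tE_{12})Y^*+tE_{12}$$

is feasible. Its gap is $h\lesssim t^2n$, because $XY-M_K=tX^*E_{12}$.

Starting from this point $x$, repeatedly apply the best block update. Each group of $\lceil2\kappa_*\rceil$ updates at least halves the gap. By Cauchy–Schwarz within each group, the whole path has length $\lesssim\sqrt{\kappa_*h}$. By Lemma 3.4, it has a cluster point $p=(X^*\Theta,\Theta^{-1}Y^*)$ with $\|p-x\|_x\lesssim t\sqrt{\kappa_*n}$.

A scaled permutation has $\Theta_{11}=0$ or $\Theta_{12}=0$. Hence

$$\|p-x\|_x\ge\|X^*(\Theta-I-tE_{12})Y\|\gtrsim nt .$$

Comparing the two bounds gives $\kappa_*\gtrsim n$. **Q.E.D.**

### 4.2. Entrywise noise

Under independent noise, $M_K$ need not have a nonnegative factorization. Theorem 3.1 still allows a penalty of the same order.

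**Proposition 4.2** *Let $M=X^*Y^*+\Xi$, where $\Xi$ has independent standard normal entries. With probability at least $0.9$, condition (1.3) holds with some $\rho\asymp n^{-1/2}$ for every start with $f(x^0)\le f^*+1$. The time constant in Theorem 3.1(2) is then $O(\sqrt n+\kappa/\sqrt n)$.*

**Proof.** Put $\tilde X=X^*+\Xi(Y^*)^+$ and $\tilde Y=Y^*+(X^*)^+\Xi$. The entries of the two corrections are Gaussian with variance $\lesssim1/n$. By standard Gaussian bounds, the following hold together with probability at least $0.9$:

- All these entries are smaller than $\alpha$ in modulus, and those in the leading blocks are $\lesssim n^{-1/2}$.
- $\|\Xi\|_2\lesssim\sqrt n$.
- The $K\times K$ compression of $\Xi$ to the column and row spaces of $X^*Y^*$ has norm $\lesssim1$.

Then $\sigma_K\asymp n$ and $\sigma_{K+1}\lesssim\sqrt n$. Expanding the product gives, in Frobenius norm,

$$M-\tilde X\tilde Y=\big(I-X^*(X^*)^+\big)\,\Xi\,\big(I-(Y^*)^+Y^*\big)+O(1).$$

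The two projectors differ by $O(n^{-1/2})$ from the corresponding ones for $\tilde X$ and $\tilde Y$. So $M$ lies within $O(1)$ of a matrix $M'$ whose truncated SVD is $M'_K=\tilde X\tilde Y$. Adding the lower bounds (3.5) for $M$ and $M'$ gives

$$\tfrac12\|M_K-M'_K\|^2\le\langle M-M',M_K-M'_K\rangle .$$

Hence $\|M_K-\tilde X\tilde Y\|\lesssim1$.

Resetting the leading blocks of $\tilde X$ and $\tilde Y$ to $I$ makes the pair feasible and changes its product by $O(1)$. By (3.5), $f^*-f_K\lesssim1$. Applying (3.5) once more, every stated start has $\delta\lesssim1$. Thus (1.3) holds when $\rho$ is a large enough constant times $n^{-1/2}$. **Q.E.D.**

## 5. REFERENCES

[1] D. Hajinezhad, T.-H. Chang, X. Wang, Q. Shi, and M. Hong, "Nonnegative matrix factorization using ADMM: Algorithm and convergence analysis," in *Proc. IEEE ICASSP*, 2016.

[2] S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein, "Distributed optimization and statistical learning via the alternating direction method of multipliers," *Found. Trends Mach. Learn.*, vol. 3, 2011.

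[3] J. Kim and H. Park, "Fast nonnegative matrix factorization: An active-set-like method and comparisons," *SIAM J. Sci. Comput.*, vol. 33, 2011.

[4] N. Gillis and F. Glineur, "Accelerated multiplicative updates and hierarchical ALS algorithms for nonnegative matrix factorization," arXiv:1107.5194.

[5] D. D. Lee and H. S. Seung, "Algorithms for non-negative matrix factorization," in *Advances in Neural Information Processing Systems 13*, 2001.

[6] L. Grippo and M. Sciandrone, "On the convergence of the block nonlinear Gauss–Seidel method under convex constraints," *Oper. Res. Lett.*, vol. 26, 2000.

[7] W. Gao, D. Goldfarb, and F. E. Curtis, "ADMM for multiaffine constrained optimization," arXiv:1802.09592.

[8] A. Awari, N. Gillis, and A. Vandaele, "Alternating direction method of multipliers for nonlinear matrix decompositions," arXiv:2512.17473.

[9] H. Lin, J. Yang, S. Chen, and S. Ma, "Fixed-parameter ADMM for nonconvex nonsmooth optimization," arXiv:2612.33172.

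[10] A. M. S. Ang and N. Gillis, "Accelerating nonnegative matrix factorization algorithms using extrapolation," arXiv:1805.06604.

[11] L. T. K. Hien, V. Leplat, and N. Gillis, "Block majorization minimization with extrapolation and application to β-NMF," arXiv:2401.06646.

[12] P. Giselsson and S. Boyd, "Linear convergence and metric selection for Douglas–Rachford splitting and ADMM," *IEEE Trans. Automat. Control*, vol. 62, 2017.

[13] I. V. Oseledets, M. V. Rakhuba, and A. Uschmajew, "Local convergence of alternating low-rank optimization methods with overrelaxation," arXiv:2111.14758.

[14] B. He and X. Yuan, "On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers," *Numer. Math.*, vol. 130, 2015.

[15] M. Hong, D. Hajinezhad, and M.-M. Zhao, "Prox-PDA: The proximal primal-dual algorithm for fast distributed nonconvex optimization and learning over networks," in *Proc. ICML*, 2017.

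[16] D. Davis and D. Drusvyatskiy, "Stochastic model-based minimization of weakly convex functions," *SIAM J. Optim.*, vol. 29, 2019.

[17] H. Attouch and J. Bolte, "On the convergence of the proximal algorithm for nonsmooth functions involving analytic features," *Math. Program.*, vol. 116, 2009.

[18] J. Bolte, A. Daniilidis, and A. Lewis, "The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems," *SIAM J. Optim.*, vol. 17, 2007.
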